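# THE CONVERGENCE TIME OF THE MOST VISITED STATE IN DISCRETE STOCHASTIC OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Several methods for discrete stochastic optimization, including simulated annealing at a constant temperature, run a Markov chain and report its most visited state. We determine how long this estimate takes to settle permanently on its limit. Consider any finite, irreducible, time-homogeneous chain that has a unique most probable state and stays in place with probability at least 1/2 in each step. We give a formula for its expected convergence time from the worst starting point, correct up to universal constant factors. The upper bound does not need the holding assumption. We do not assume reversibility, which noisy evaluations can destroy, and the stationary probabilities may be arbitrarily unequal. The formula is the sum of a hitting time and a discounted majorizing measure functional that can be evaluated by convex programming. We apply it to annealing with a fixed sample size or exact evaluations.

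## 1 INTRODUCTION

Suppose that the best of finitely many system designs is to be found, and that a design can be assessed only by simulating it. The problem has the form

$$\min_{x\in\mathcal S} f(x),\qquad f(x)=\mathbb E[h(x,Y_x)], \tag{1}$$

where $\mathcal S$ is finite and independent copies of $h(x,Y_x)$ can be generated.

Andradóttir (1995, 1996) proposed to solve (1) by running a Markov chain on $\mathcal S$ and reporting its most visited state. Alrefaei and Andradóttir (1995, 1999) combined this estimator with simulated annealing and showed that it makes cooling unnecessary. With a constant temperature and growing sample sizes, the estimate is optimal from some random iteration onward. Their 1995 paper measures the convergence time on a ten-state example, finds that large neighborhoods and low temperatures do better there, and leaves open how the parameters should be chosen. To answer that question one needs to know what determines the convergence time. Upper bounds do not suffice, because they cannot show that one choice is worse than another.

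Rates of convergence have been studied for other estimators, for example by Andradóttir (1999) for sample averages and by Bouttier and Gavra (2019) for annealing with cooling. For visit counts, concentration inequalities such as those of Paulin (2015) give upper bounds through spectral gaps or mixing times.

The closest two-sided results come from the theory of local times. Ding, Lee, and Peres (2012) showed that the time needed by a reversible chain to visit all states in roughly stationary proportions is given, up to constants, by a majorizing measure functional of the commute time metric. Their proof uses an isomorphism theorem that requires reversibility. Xu (2026) gives state-dependent envelopes in the same setting. Without reversibility, Eisenbaum and Kaspi (2007) obtained majorizing measure upper bounds for local times, and Marcus and Rosen (2017) obtained a Sudakov-type lower bound for the related permanental processes.

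Our problem differs from these because the states do not compete on equal terms. A state that is almost as probable as the best one can take the lead through a tiny fluctuation. An improbable state must exceed its share by a huge factor, and it may not be visited at all before the estimate has converged. As a result, the natural weighted version of the formula of Ding, Lee, and Peres is wrong by an unbounded factor, even for reversible chains (see Example 1).

In this paper we find the correct formula for chains that hold with probability at least 1/2. The new ingredient is a discount, placed inside the majorizing measure integral, that accounts for the chance that a state enters the competition at all.

Section 2 describes the algorithm. Section 3 states the main result, and Section 4 proves it. Section 5 applies it to the choice of parameters, and Section 6 concludes.

## 2 THE CONSTANT TEMPERATURE ALGORITHM

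Throughout, $|\mathcal S|\ge2$. We need the following assumption on the way candidates are generated.

**Assumption 1** *The matrix $R$ is a symmetric and irreducible transition matrix on $\mathcal S$ with zero diagonal.*

We now state the method of Alrefaei and Andradóttir (1995) with two changes. The sample size $K$ is held fixed, like the temperature $T>0$. Also, each iteration is idle with probability 1/2, which costs no observations.

**Algorithm 1**

**Step 0:** Choose $X_0\in\mathcal S$ and set $m=0$.

**Step 1:** Report a state $X_m^*$ that occurs most often among $X_0,\dots,X_m$, breaking ties by any rule.

**Step 2:** With probability 1/2, set $X_{m+1}=X_m$ and go to Step 4.

**Step 3:** Draw $y$ from $R(X_m,\cdot)$. Compute averages $\bar f(X_m)$ and $\bar f(y)$ of $K$ new observations each. Set $X_{m+1}=y$ with probability $\exp(-[\bar f(y)-\bar f(X_m)]^+/T)$, and set $X_{m+1}=X_m$ otherwise.

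**Step 4:** Increase $m$ by one and return to Step 1.

The sequence $\{X_m\}$ is an irreducible Markov chain. With exact evaluations it is reversible, with stationary distribution proportional to $e^{-f/T}$. As $K\to\infty$, its transition matrix tends to the one with exact evaluations. Hence a unique minimizer of $f$ is the unique most probable state for all large $K$. For finite $K$ the chain need not be reversible (see Example 3), so we work with general chains.

**Assumption 2** *The chain $\{X_m\}$ is time-homogeneous and irreducible, with transition matrix $P$. Its stationary distribution $\pi$ has a unique maximizer $o$.*

**Assumption 3** *$P(x,x)\ge1/2$ for all $x\in\mathcal S$.*

**Definition 1** *The convergence time is $M=\min\{m: X_k^*=o\text{ for all }k\ge m\}$.*

## 3 THE FORMULA FOR THE CONVERGENCE TIME

We write $\mathbb P_z$ and $\mathbb E_z$ when $X_0=z$. Let $\sigma_x$ and $\sigma_x^+$ be the first times $m\ge0$ and $m\ge1$ at which $X_m=x$, and define $\sigma_A$ similarly for a set $A$. The letters $c$ and $C$ denote positive universal constants whose values may change, and $\asymp$ means equality up to such constants.

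**Definition 2** *The commute time metric is $d(x,y)=(\mathbb E_x\sigma_y+\mathbb E_y\sigma_x)^{1/2}$, and $B(x,r)$ is its closed ball. For $x\ne o$ and $z\in\mathcal S$, let*

$$d_x=d(o,x),\qquad a_x=\sqrt{\pi(o)/\pi(x)}-1,\qquad \rho_x=d_x^2/a_x^2,$$

$$p_z(x)=\max\{\pi(x)/\pi(o),\ \mathbb P_z(\sigma_x<\sigma_o)\}.$$

*Let $\rho=\max_{x\ne o}\rho_x$, let $H=\max_z\mathbb E_z\sigma_o^+$, and let*

$$\Phi=\max_{z\in\mathcal S}\ \min_{\mu}\ \max_{x\ne o}\ \frac1{a_x^2}\left(\int_0^{d_x}\sqrt{\log\Big(e+\frac{p_z(x)}{\mu(B(x,r))}\Big)}\,dr\right)^2, \tag{2}$$

*where $\mu$ ranges over the probability distributions on $\mathcal S$.*

Here $a_x$ measures the handicap of state $x$, and $p_z(x)$ is its discount. Note that $\Phi\ge\rho$. The inputs to (2) are found by solving linear equations. The minimization over $\mu$ is a convex program, because $u\mapsto\sqrt{\log(e+p/u)}$ is convex.

**Theorem 1** *Suppose that Assumption 2 holds.*

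*(a) For every $z\in\mathcal S$ we have $\mathbb E_zM\le C(H+\Phi)$, and*

$$\mathbb P_z(M>m)\le C\exp\Big(-\frac{cm}{H+\rho}\Big)\qquad\text{for all }m\ge C\Phi. \tag{3}$$

*(b) If Assumption 3 also holds, then*

$$\max_z\mathbb E_zM\asymp H+\Phi .$$

Let $g_x\le H$ be the expected number of visits to $x$ before $\sigma_o$, starting from $x$. By equation (5) below, $g_x=\pi(x)d_x^2$, so that $\rho_x=g_x/(\sqrt{\pi(o)}-\sqrt{\pi(x)})^2$. The following consequence does not involve the number of states.

**Corollary 1** *Under Assumption 2, $\max_z\mathbb E_zM\le C\big(H+\rho\log(2/\pi(o))\big)$.*

**Proof.** Fix $z$. Since $\sum_{x\ne o}g_x\mathbb P_z(\sigma_x<\sigma_o)=\mathbb E_z\sigma_o\le H$, there is a distribution $\mu$ with
$$\mu(x)\ge\pi(x)/2+g_x\mathbb P_z(\sigma_x<\sigma_o)/(2H)\qquad\text{for all }x\ne o.$$
If $a_x\le1$, then $\pi(x)\ge\pi(o)/4$. If $a_x>1$, then $g_x\ge\pi(o)\rho_x/4$. In both cases $p_z(x)/\mu(x)\le8(1+H/\rho_x)/\pi(o)$. As $\rho_x\log(1+H/\rho_x)\le H$, we obtain $\Phi\le H+\rho\log(11/\pi(o))$. ∎

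Two examples show that neither the discount nor Assumption 3 can simply be dropped.

**Example 1** Let there be $n\ge2$ states besides $o$. Put $P(x,o)=1/2$ and $P(o,x)=1/(2n^2)$, and let the chain stay in place otherwise. Then $H=2$, $\pi(o)\ge2/3$, and $\rho\asymp1$, so $\max_z\mathbb E_zM\asymp1$. The balls $B(x,r)$ with $r<d_x$ are singletons. Hence replacing $p_z(x)$ by 1 in (2) gives a quantity of order $\log n$.

**Example 2** Let the chain move deterministically around a cycle of $n$ states, except that it stays at $o$ with probability 1/2. All commute times between distinct states equal $n+1$, so $\Phi\asymp n\log n$. However, once the chain has stayed at $o$ twice, $o$ leads forever. Thus $\max_z\mathbb E_zM\asymp n$.

## 4 PROOF OF THE MAIN RESULT

We first show that $\Phi$ is comparable to the sum of two simpler quantities, one for tight groups of states and one for well separated states. We then bound the convergence time above and below in terms of these quantities.

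### 4.1 Preliminaries

Define the local times and their square roots by

$$L_m(x)=\#\{0\le i<m:X_i=x\}/\pi(x),\qquad Z_m(x)=\sqrt{L_m(x)}.$$

State $x$ has more visits than $o$ before time $m$ exactly when $Z_m(x)>(1+a_x)Z_m(o)$. For $s\ge0$, let $\tau_x(s)$ be the time of visit number $\lfloor s^2\pi(x)\rfloor+1$ to $x$, and let $\tau_A(s)=\min_{x\in A}\tau_x(s)$. Thus $Z_m(x)>s$ if and only if $\tau_x(s)<m$.

Every irreducible finite chain satisfies (Aldous and Fill 2002, Section 2.2)

$$\mathbb E_xL_{\sigma_v}(y)=\mathbb E_x\sigma_v+\mathbb E_v\sigma_y-\mathbb E_x\sigma_y. \tag{4}$$

In particular, for $x\ne y$,

$$d(x,y)^2=\mathbb E_xL_{\sigma_y}(x)=\frac1{\pi(x)\mathbb P_x(\sigma_y<\sigma_x^+)}\ge\frac1{\pi(x)}. \tag{5}$$

Equation (4) and the triangle inequality for hitting times also give

$$\mathbb P_y(\sigma_o<\sigma_x)\,d_x^2=\mathbb E_yL_{\sigma_x}(o)\le d(x,y)^2. \tag{6}$$

An excursion from $x$ runs from one visit to $x$ up to, but excluding, the next. Let $\xi$ be the local time that it gives to $y\ne x$. Given that $y$ is reached, the number of visits to $y$ is geometric. Hence (5) yields, with $D=d(x,y)$,

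$$\mathbb E\xi=1/\pi(x),\qquad \mathbb E\xi^2\le2D^2/\pi(x). \tag{7}$$

Since $e^{-u}\le1-u+u^2/2$ for $u\ge0$, any nonnegative $\xi$ satisfying (7) also satisfies

$$\mathbb E e^{\theta(1/\pi(x)-\xi)}\le e^{\theta^2D^2/\pi(x)}\qquad\text{for all }\theta\ge0. \tag{8}$$

For a nonempty set $A\subseteq\mathcal S$, let

$$\gamma(A)=\min_\mu\max_{x\in A}\int_0^\infty\sqrt{\log(1/\mu(B(x,r)))}\,dr,$$

where $\mu$ ranges over the distributions on $A$. This functional is comparable to the generic chaining functional $\gamma_2(A,d)$ (Talagrand 2001). Moving half of the mass to $o$ shows that $\gamma(A\cup\{o\})\le\gamma(A)+\operatorname{diam}(A\cup\{o\})$. We use two published results.

**Fact 1** (Dirksen 2015, Theorem 3.2) *Suppose that random elements $\zeta_x$, $x\in A$, of a normed space satisfy $\mathbb P(\|\zeta_x-\zeta_y\|\ge\lambda d(x,y))\le2e^{-\lambda^2}$ for $x\ne y$ and $\lambda\ge0$. Then, for $v\in A$ and $\lambda\ge1$,*
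$$\mathbb P\Big(\max_{x\in A}\|\zeta_x-\zeta_v\|>C(\gamma(A)+\lambda\operatorname{diam}A)\Big)\le e^{-\lambda^2/2}.$$

**Fact 2** (a special case of Talagrand 2021, Theorem 2.9.1) *Let $F$ be a nonnegative, nondecreasing function of the nonempty subsets of $\mathcal S$, and let $\varepsilon>0$ and $r\ge1$. Suppose that*
$$F(A_1\cup\dots\cup A_n)\ge\varepsilon b\sqrt{\log n}+\min_iF(A_i)$$
*whenever $n\ge2$, $b>0$, and the sets $A_i$ have mutual distances at least $b$ and diameters at most $b/r$. Then $\gamma(A)\le C_{\varepsilon,r}(F(A)+\operatorname{diam}A)$ for all $A$, where $C_{\varepsilon,r}$ depends only on $\varepsilon$ and $r$.*

For $x\in A$, define $r_A(x)>0$ by $r_A(x)^2=\mathbb E_xL_{\sigma_{A\setminus\{x\}}}(x)$. The next lemma rests on a version of Foster's network theorem for nonreversible chains; compare the capacity bounds of Gaudillière and Landim (2014).

**Lemma 1** *Let $A=E\cup\{v\}$ with $v\notin E$. Suppose that $d(x,y)\ge b_x>0$ for all $x\in E$ and $y\in A\setminus\{x\}$. Then $r_A(x)\ge b_x/2$ for at least half of the states $x\in E$.*

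**Proof.** Let $P^A$ be the transition matrix of the chain observed only at its visits to $A$. The restriction of $\pi$ is invariant for $P^A$. Put $k(x,y)=\pi(x)P^A(x,y)$, so that $\sum_{y\ne x}k(x,y)=r_A(x)^{-2}$.

Let $Q$ be the restriction of $\operatorname{diag}(\pi)(I-P^A)$ to $E$. Its inverse is $G(x,y)=\mathbb E_xL_{\sigma_v}(y)$, which we extend by zero at $v$. By (4), $d(x,y)^2=G(x,x)+G(y,y)-G(x,y)-G(y,x)$. Hence
$$\sum_{x\in E}\frac{b_x^2}{r_A(x)^2}\le\sum_{x,y\in A}k(x,y)d(x,y)^2=\operatorname{tr}(QG)+\operatorname{tr}(QG^\top)=|E|+\operatorname{tr}(Q^{-1}Q^\top).$$
For a nonzero complex vector $w$, extended by $w_v=0$, we have $\operatorname{Re}\,w^*Qw=\frac12\sum k(x,y)|w_x-w_y|^2>0$. If $Q^\top w=\lambda Qw$, then $\overline{w^*Qw}=\lambda\,w^*Qw$, so $|\lambda|=1$. The right side of the display is therefore at most $2|E|$. Fewer than half of the terms on the left can then exceed 4. ∎

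### 4.2 Clusters and Scattered Sets

Let $\delta\in(0,1/2]$ be a universal constant, whose value is fixed in Section 4.5.

**Definition 3** *A nonempty set $A\subseteq\mathcal S\setminus\{o\}$ is a cluster if $\operatorname{diam}A\le\delta d_x$ for all $x\in A$. A nonempty set $E\subseteq\mathcal S\setminus\{o\}$ is scattered if $d(x,y)\ge\delta d_x/4$ for all distinct $x,y\in E$. Write $p_z(E)=\sum_{x\in E}p_z(x)$, and let*

$$\Lambda=\max_{A\text{ a cluster}}\frac{\gamma(A)^2}{\max_{x\in A}a_x^2},\qquad U=\max_z\max_{E\text{ scattered}}\Big(\min_{x\in E}\rho_x\Big)\log(e+p_z(E)).$$

Put $\Psi=\Lambda+U$. Singletons are scattered, so $\Psi\ge\rho$.

We partition $\mathcal S\setminus\{o\}$ into cells. Among the unassigned states, choose a *center* $x$ with the smallest $a_x$. Let its cell $A_x$ consist of the unassigned states within distance $\delta d_x/3$ of $x$, and repeat.

Every nonempty subset of a cell is a cluster. The centers form a scattered set: if $x$ is chosen before $y$, then $d(x,y)>\delta d_x/3$ and $d_y\le d_x+d(x,y)\le4d(x,y)/\delta$. By construction and by (6), every $y\in A_x$ satisfies

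$$a_y\ge a_x,\qquad d_y\le2d_x,\qquad \mathbb P_y(\sigma_x<\sigma_o)\ge1/2,\qquad p_z(y)\le2p_z(x). \tag{9}$$

For integers $i,k\ge0$, let $A_{x,i}=\{y\in A_x:2^ia_x\le a_y<2^{i+1}a_x\}$, and let $E_k$ be the set of centers with $2^{-k-1}\Psi<\rho_x\le2^{-k}\Psi$. Empty sets are ignored. Definition 3 gives

$$\gamma(A_{x,i})\le2^{i+1}a_x\sqrt\Psi,\qquad \log(e+p_z(E_k))\le2^{k+1}. \tag{10}$$

**Lemma 2** *$\Phi\asymp\Psi$.*

**Proof.** Write $I(x)$ for the integral in (2). Fix $z$, let $\mu_{x,i}$ attain $\gamma(A_{x,i})$, and choose a distribution
$$\mu\ge\sum_k\sum_{x\in E_k}\sum_i2^{-k-i-2}\frac{p_z(x)}{p_z(E_k)}\,\mu_{x,i}.$$
For $x\in E_k$ and $y\in A_{x,i}$, (9) and (10) yield
$$I(y)\le2d_x\sqrt{k+i+3+2^{k+1}}+\gamma(A_{x,i}).$$
Since $d_x\le2^{-k/2}a_x\sqrt\Psi$ and $a_y\ge2^ia_x$, this is at most $Ca_y\sqrt\Psi$. Thus $\Phi\le C\Psi$.

Conversely, let $E$ be scattered, and let $z$ and $\mu$ be arbitrary. The balls $B(x,\delta d_x/10)$, $x\in E$, are disjoint, so one of them has mass at most $p_z(x)/p_z(E)$. For this $x$, $I(x)\ge(\delta d_x/10)\sqrt{\log(e+p_z(E))}$. Thus $\Phi\ge cU$.

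Finally, let $A$ be a cluster and take $z\in A$. By (6), $p_z\ge3/4$ on $A$. Given $\mu$, let $\mu'$ be its image under a nearest point map to $A$. Then $\mu'(B(x,2r))\ge\mu(B(x,r))$ for $x\in A$. Since $e+3/(4u)\ge u^{-1/2}$, we obtain $\gamma(A)\le2\sqrt2\max_{x\in A}I(x)$. Thus $\Phi\ge c\Lambda$. ∎

### 4.3 The Upper Bound

For $A\subseteq\mathcal S\setminus\{o\}$ and $s>0$, define the event

$$\mathcal W_A(s)=\{Z_m(y)\ge(1+a_y)\max(Z_m(o),s)\text{ for some }m\text{ and some }y\in A\}.$$

If $M>\tau_o(s)$, then $\mathcal W_{A_x}(s)$ occurs for some center $x$, with $m=M$. The two-state estimate in the next proof is of the kind used by Kahn et al. (2000) and by Eisenbaum and Kaspi (2007).

**Lemma 3** *Suppose that $a_y\ge a>0$ on $A$, and let $D=\operatorname{diam}(A\cup\{o\})$. If $as\ge C(\gamma(A)+D)$, then $\mathbb P_z(\mathcal W_A(s))\le Ce^{-ca^2s^2/D^2}$ for all $z$.*

**Proof.** Fix $u>0$ and distinct states $x,y$. Let $\xi_1,\xi_2,\dots$ be the local times given to $y$ by successive excursions from $x$. If $L_m(x)=(k+1)/\pi(x)\le u^2$ with $k\ge0$, then $k$ excursions are complete, and $1/\pi(x)\le u\,d(x,y)$ by (5). Hence
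$$L_m(x)-L_m(y)\le u\,d(x,y)+\sum_{i\le k}(1/\pi(x)-\xi_i).$$
By (8) and the maximal inequality, the probability that the sum exceeds $2\lambda u\,d(x,y)$ for some $k\le u^2\pi(x)$ is at most $e^{-\lambda^2}$. Fact 1 therefore applies, in the supremum norm, to the sequences $\zeta_x=(L_{\min(m,\tau)}(x)/(5u))_{m\ge0}$, $x\in A\cup\{o\}$, where $\tau=\tau_{A\cup\{o\}}(u)$. For $b\ge C(\gamma(A)+D)$ it gives
$$\mathbb P_z\Big(\max_{m\le\tau}\max_{y\in A}\,(L_m(y)-L_m(o))\ge ub\Big)\le e^{-cb^2/D^2}.$$

Suppose that $\mathcal W_A(s)$ occurs at time $m$, and put $w=\max_{y\in A}Z_m(y)$. Let $u_j=2^j(1+a)s$, and choose $j\ge1$ with $u_{j-1}\le w<u_j$. Then $m\le\tau_{A\cup\{o\}}(u_j)$ and
$$w^2-L_m(o)\ge w^2a/(1+a)\ge u_j\,2^{j-2}as.$$
Apply the preceding bound with $u=u_j$ and $b=2^{j-2}as$, and sum over $j$. ∎

**Proof of Theorem 1(a).** Let $s^2\ge C\Psi$, and let $x$ be a center. By (10), Lemma 3 applies to each $A_{x,i}$ with $a=2^ia_x$ and $D\le2d_x$. Summing over $i$ gives

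$$\max_v\mathbb P_v(\mathcal W_{A_x}(s))\le Ce^{-cs^2/\rho_x}. \tag{11}$$

We claim that the discount can be inserted:

$$\mathbb P_z(\mathcal W_{A_x}(s))\le Cp_z(x)e^{-cs^2/\rho_x}. \tag{12}$$

If $a_x\le1$, this holds because $p_z(x)\ge1/4$. Otherwise $a_x^{-2}\le4p_z(x)$. Write $\sigma=\sigma_{A_x}$. For $u\ge s$, (9) and (5) give
$$\mathbb P_z(\sigma\le\tau_o(u))\le2\,\mathbb P_z(\sigma_x<\tau_o(u))\le2\big(p_z(x)+u^2/d_x^2\big)\le10\,p_z(x)u^2/\rho_x.$$
Let $j\ge0$ be the least integer with $\sigma\le\tau_o(2^{j+1}s)$. The cell receives no local time before $\sigma$, and $\max(Z_\sigma(o),s)\ge2^js$. Hence, if $\mathcal W_{A_x}(s)$ occurs, then $\mathcal W_{A_x}(2^js)$ occurs for the chain restarted at $\sigma$. By the strong Markov property and (11),
$$\mathbb P_z(\mathcal W_{A_x}(s))\le Cp_z(x)\sum_{j\ge0}\frac{4^js^2}{\rho_x}e^{-c4^js^2/\rho_x},$$
which proves (12).

Summing (12) over the centers and using (10), we get
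$$\mathbb P_z(M>\tau_o(s))\le Ce^{-cs^2/(2\rho)}\sum_{k\ge0}\exp\big(2^{k+1}-c2^{k-1}s^2/\Psi\big).$$
The sum is bounded when $s^2\ge C\Psi$.

It remains to bound $\tau_o(s)$. The inequality $n^k\le k\sum_{i<n}(n-i)^{k-1}$, the Markov property, and induction give

$$\mathbb E_v(\sigma_o^+)^k\le k!\,H^{k-1}\,\mathbb E_v\sigma_o^+. \tag{13}$$

Thus $\mathbb E_ve^{\sigma_o^+/(2H)}\le1+\mathbb E_v\sigma_o^+/H$. Now $\tau_o(s)$ is $\sigma_o$ plus $\lfloor s^2\pi(o)\rfloor$ independent return times of mean $1/\pi(o)$. So $\mathbb E_ze^{\tau_o(s)/(2H)}\le2e^{s^2/H}$, and $\mathbb P_z(\tau_o(s)>4s^2)\le2e^{-s^2/H}$. Taking $m=4s^2$ and using Lemma 2 proves (3). The bound on $\mathbb E_zM$ follows because $\rho\le\Phi$. ∎

### 4.4 How Other States Gain a Lead

Assumption 3 is in force for the rest of Section 4. Lemmas 4, 5, and 6 do not involve $\delta$.

Let $w_1,w_2,\dots$ be independent copies of $q$ times a geometric variable on $\{1,2,\dots\}$ with parameter $q\le1/2$. They have mean one, variance in $[1/2,1]$, and uniformly bounded third moments. Also $\mathbb P(w_1>b)\ge4^{-b}$ for $b\ge0$. We claim that $\Sigma_n=w_1+\dots+w_n$ satisfies

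$$\mathbb P\big(\sqrt{\Sigma_n}>\sqrt n+y\big)\ge e^{-C(1+y^2)}\qquad\text{for all }n\ge1,\ y\ge0. \tag{14}$$

Indeed, $\mathbb P(\Sigma_m\ge m+5\sqrt m)\ge c$ for all $m\ge1$, by the Berry–Esseen theorem for large $m$ and by the tail of $w_1$ for the remaining $m$. Let $k=\lfloor y^2\rfloor+1$. If $k\le n$, split the sum into $k$ blocks of length at least $n/(2k)$. With probability at least $c^k$ we get $\Sigma_n\ge n+5\sqrt{kn/2}>(\sqrt n+\sqrt k)^2$. If $k>n$, it suffices that $w_1>4k$. This proves (14).

The next lemma extracts independent fluctuations from the holding times. Marcus and Rosen (2017) use conditionally independent gamma variables in a similar way.

**Lemma 4** *There are universal constants $c_0,c_1\in(0,1)$ and $n_0\ge2$ with the following properties.*

*(a) For $x\ne v$ and $s\ge0$, $\ \mathbb P_x\big(\tau_x(s+d(v,x))<\tau_v(s)\big)\ge c_0$.*

*(b) In the setting of Lemma 1, suppose that $n=|E|\ge n_0$ and $s\ge5d(v,x)$ for all $x\in E$. Then, with $\mathbb P_v$-probability at least 1/2, some $x\in E$ satisfies*
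$$Z_{\tau_v(s)}(x)>s-5d(v,x)+c_1b_x\sqrt{\log n}.$$

**Proof.** For (a), take $E=\{x\}$. Observe the chain on $A=E\cup\{v\}$, and call a maximal run of visits to one state a sojourn. Let $\mathcal J$ record the states of the successive sojourns and the lengths of those at $v$. The number $n_x$ of sojourns at $x\in E$ before $\tau_v(s)$ is determined by $\mathcal J$. Given $\mathcal J$, the other lengths are independent geometric variables with parameters at most 1/2. So the variables $L_{\tau_v(s)}(x)$, $x\in E$, are conditionally independent, and each has the form $r_A(x)^2\Sigma_{n_x}$.

Let $t=\lfloor s^2\pi(v)\rfloor/\pi(v)$, so that $\sqrt t\ge s-d(v,x)$ by (5). Under $\mathbb P_v$, (7) shows that the conditional mean $r_A(x)^2n_x$ has mean $t$ and variance at most $2t\,d(v,x)^2$. Hence $\mathbb E_v(r_A(x)\sqrt{n_x}-\sqrt t)^2\le2d(v,x)^2$. By Chebyshev's inequality, with probability at least 7/8,

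$$r_A(x)\sqrt{n_x}>s-5d(v,x). \tag{15}$$

In (a) we have $r_A(x)=d(v,x)$, and starting at $x$ adds one sojourn. Applying (14) with $y=6$ proves (a).

In (b), Lemma 1 provides at least $n/2$ states with $r_A(x)\ge b_x/2$. By Markov's inequality, with probability at least 3/4, at least half of them satisfy (15), and these have $n_x\ge1$. Apply (14) to each with $y=2c_1\sqrt{\log n}$. For small $c_1$, we have at least $n/4$ conditionally independent trials with success probability at least $cn^{-1/2}$. For $n\ge n_0$, one succeeds with probability at least 2/3. ∎

Next we show that a small amount of additional time turns a constant probability into a high one. The idea of bounding martingale increments by a detour comes from the work of Aldous (1991) on cover times.

**Lemma 5** *Let $x\in A$, $D=\operatorname{diam}A$, and $u,s\ge0$. If $\mathbb P_x(\tau_A(u)\le\tau_x(s))\ge1/4$, then for all $z$ and $\lambda\ge0$,*
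$$\mathbb P_z\big(\tau_A(u)>\tau_x(s+(4+2\lambda)D)\big)\le e^{-\lambda^2}.$$

**Proof.** If $A=\{x\}$, the order of the two times is deterministic and the claim is trivial. Otherwise $1/\pi(x)\le D^2$.

Let $\xi_1,\xi_2,\dots$ be the vectors of local times on $A$ given by successive excursions from $x$. For $w\in[0,\infty)^A$, let $n(w)$ be the least $n\ge0$ for which some coordinate of $w+\xi_1+\dots+\xi_n$ exceeds $u^2$. It is bounded, since $x\in A$. The function $\varphi(w)=\mathbb E\,n(w)/\pi(x)$ is nonincreasing. We claim that

$$\varphi(w)-\mathbb E_y\varphi(w+L_{\sigma_x^+})\le D^2\qquad\text{for all }w\text{ and all }y\in A. \tag{16}$$

For $y=x$, the left side is at most $1/\pi(x)$. For $y\ne x$, start at $x$ and wait for the end of the first excursion that visits $y$. By (5), this takes $\pi(x)d(x,y)^2$ excursions on average. The local time gathered is at least the part gathered from $\sigma_y$ onward, and that part has the law of $L_{\sigma_x^+}$ under $\mathbb P_y$. Monotonicity gives (16).

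Suppose that no coordinate of $w$ exceeds $u^2$, and put $\eta=\varphi(w)-\varphi(w+\xi_1)\ge0$. Conditioning on the first excursion gives $\mathbb E\eta=1/\pi(x)$. Under $\mathbb P_x$, write $\eta=\sum_{i<\sigma_x^+}\eta_i$, where $\eta_i=\varphi(w+L_i)-\varphi(w+L_{i+1})\ge0$. The term $\eta_i$ is determined by $X_0,\dots,X_i$ and vanishes unless $X_i\in A$. By the Markov property and (16),
$$\mathbb E\eta^2\le2\,\mathbb E\sum_i\eta_i\sum_{j\ge i}\eta_j\le2D^2/\pi(x).$$
Thus $\eta$ satisfies (7) and (8).

Let $\chi=n(0)/\pi(x)$ and $\bar\chi=\mathbb E\chi$. Then $\chi-\bar\chi$ is the sum of the martingale differences $1/\pi(x)-\eta$ over the first $n(0)$ excursions, where $w$ is the local time gathered so far. Optional stopping gives
$$\operatorname{Var}\chi\le2D^2\bar\chi,\qquad \mathbb E\exp\big(\theta(\chi-\bar\chi)-\theta^2D^2\chi\big)\le1.$$
The first inequality implies $\mathbb E(\sqrt\chi-\sqrt{\bar\chi})^2\le2D^2$. By hypothesis, $\chi\le s^2+1/\pi(x)\le(s+D)^2$ with probability at least 1/4. Hence $\sqrt{\bar\chi}\le s+4D$. For $t\ge\bar\chi$, the second inequality with $\theta=(t-\bar\chi)/(2D^2t)$ gives
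$$\mathbb P(\chi\ge t)\le\exp\big(-(\sqrt t-\sqrt{\bar\chi})^2/(4D^2)\big).$$
From any starting point, $\chi\le t$ implies $\tau_A(u)\le\tau_x(\sqrt t)$. Take $\sqrt t=s+(4+2\lambda)D$. ∎

We now add up the gains from all distance scales. This step takes the place of the isomorphism theorem used by Ding, Lee, and Peres (2012).

**Lemma 6** *There are universal constants $c_2>0$ and $\beta\ge5$ such that every nonempty set $A$ contains a state $x$ for which, for all $s,\lambda\ge0$,*
$$\mathbb P_x\big(\tau_A(s+c_2\gamma(A))>\tau_x(s+(\beta+5+2\lambda)\operatorname{diam}A)\big)\le e^{-\lambda^2}.$$

**Proof.** Let $\beta=\max(5,\sqrt{\log n_0})$. Call $\alpha\ge0$ *attainable* in $A$ if there are $x\in A'\subseteq A$ such that
$$\mathbb P_x\big(\tau_{A'}(s+\alpha)\le\tau_x(s+\beta\operatorname{diam}A')\big)\ge1/4\qquad\text{for all }s\ge0.$$
The attainable values form a bounded interval containing zero. Its supremum $F(A)$ is nondecreasing in $A$.

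Let $A_1,\dots,A_n$ be as in Fact 2, and let $\alpha$ be attainable in each $A_i$, with witnesses $x_i\in A_i'$. Put
$$A'=\textstyle\bigcup_iA_i',\qquad D'=\operatorname{diam}A'\ge b,\qquad v=x_1,\qquad \ell=c_1b\sqrt{\log n}/4.$$
Fix $s\ge0$. With $\mathbb P_v$-probability at least 1/2,
$$\tau_{x_i}(s+2\ell)\le\tau_v(s+\beta D')\qquad\text{for some }i.$$
For $n\le n_0$ this holds surely with $i=1$. For $n>n_0$ it follows from Lemma 4(b) with $E=\{x_2,\dots,x_n\}$.

Choose a universal $r$ such that $(\beta+4+2\sqrt{\log 4n})\,b/r\le\ell$ for all $n\ge2$. By Lemma 5 with $\lambda=\sqrt{\log 4n}$ and a union bound, with probability at least 3/4,
$$\tau_{A_i'}(s+\ell+\alpha)\le\tau_{x_i}(s+2\ell)\qquad\text{for all }i.$$
Both displayed events occur with probability at least 1/4, so $\alpha+\ell$ is attainable in $\bigcup_iA_i$.

Fact 2 now gives $\gamma(A)\le C(F(A)+D)$, where $D=\operatorname{diam}A$. Hence $\max(c_2\gamma(A)-D,0)$ is attainable in $A$ for a small universal $c_2$. Use its defining inequality with $s+D$ in place of $s$, and apply Lemma 5. ∎

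The last lemma treats states that are seldom reached. We apply Lemma 1 to the random set of states that the chain discovers.

**Lemma 7** *Let $E$ be scattered and $2\le n\le|E|$. Let $x_1,\dots,x_n$ be the first $n$ distinct states of $E$ that are visited, in order. From any starting point, with probability at least $1-e^{-\sqrt n/2}$, some $x_k$ receives local time greater than $(\delta d_{x_k}/16)^2\log n$ between $\sigma_{x_k}$ and the next visit to $o$.*

**Proof.** Let $O_k=\{o,x_1,\dots,x_{k-1}\}$ and $r_k=r_{O_k\cup\{x_k\}}(x_k)$. Define window $k$ to run from $\sigma_{x_k}$ up to, but excluding, the next visit to $O_k$. Write the local time given to $x_k$ in this window as $r_k^2w_k$.

Condition on the path up to $\sigma_{x_k}$. The number of visits to $x_k$ in window $k$ is geometric with parameter at most 1/2. It is independent of the state at which $O_k$ is entered, and hence of the subsequent path. Window $k$ may lie inside an earlier window $j$, but it contains no visit to $O_j\cup\{x_j\}$. So $w_1,\dots,w_{k-1}$ are determined by the paths before and after window $k$. With $b=(\log n)/4$, it follows that
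$$\mathbb P(w_k>b\mid x_1,\dots,x_k,w_1,\dots,w_{k-1})\ge4^{-b}\ge n^{-1/2}.$$

Call $k$ good if $r_k\ge\delta d_{x_k}/8$. This is determined by $x_1,\dots,x_k$. Successive conditioning gives
$$\mathbb E\prod_{k\text{ good}}\frac{\mathbf 1\{w_k\le b\}}{1-n^{-1/2}}\le1.$$
For $A=\{o,x_1,\dots,x_n\}$ we have $r_k\ge r_A(x_k)$. By Lemma 1, at least $n/2$ indices are therefore good on every path. So the probability that $w_k\le b$ for all good $k$ is at most $(1-n^{-1/2})^{n/2}\le e^{-\sqrt n/2}$. ∎

### 4.5 The Lower Bound

Choose $\lambda_0>0$ with $e^{-\lambda_0^2}=c_0/2$, and fix $\delta=1/(\beta+5+2\lambda_0)$.

**Proof of Theorem 1(b).** Let $c_3=\min(c_0/2,1/16)$. Call $s$ *early* if, from some starting point and with probability at least $c_3$,

$$Z_{\tau_o(s)}(x)>(1+a_x)s\qquad\text{for some }x\ne o. \tag{17}$$

Since $Z_{\tau_o(s)}(o)\le s$, event (17) implies $M\ge\tau_o(s)$. We show that there is an early $s$ with $s^2\ge c\Psi$.

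*Single states.* If $s=\sqrt{\rho_x}$, then $(1+a_x)s=s+d_x$. By Lemma 4(a), $\sqrt\rho$ is early.

*Clusters.* Let the cluster $A$ attain $\Lambda$, and start at the state $x$ given by Lemma 6. By that lemma, Lemma 4(a), and the choice of $\delta$, with probability at least $c_0/2$,
$$\tau_A(s+c_2\gamma(A))\le\tau_x(s+d_x)<\tau_o(s).$$
Hence $s=c_2\sqrt\Lambda$ is early.

*Scattered sets.* Let $z$ and $E$ attain $U$. For a small universal $\varepsilon>0$, put
$$\nu=p_z(E),\qquad s=\varepsilon\sqrt U,\qquad y=\varepsilon\sqrt{\log(e+\nu)}.$$
Then $a_xs\le yd_x$ for all $x\in E$. If $s^2\le\rho$, the single-state case already gives an early value of at least $s$. So assume that $s^2>\rho$, which implies $y>1$. By taking $\varepsilon$ small, we make $\nu$ as large as we wish and ensure that

$$6y\le(c_1\delta/16)\sqrt{\log(\nu/16)}. \tag{18}$$

Let $E'=\{x\in E:5d_x\le s\}$ and $E''=E\setminus E'$. If $p_z(E')\ge\nu/2$, then $|E'|\ge\nu/2$. Apply Lemma 4(b) to $E'$ with $v=o$ and $b_x=\delta d_x/4$. By (18), with probability at least 1/2 some $x$ has $Z_{\tau_o(s)}(x)>s+(6y-5)d_x\ge(1+a_x)s$. So $s$ is early.

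Otherwise $p_z(E'')\ge\nu/2$. For every $x\ne o$ we have $s^2\ge\rho_x\ge d_x^2\pi(x)/\pi(o)\ge1/\pi(o)$. So at least $s^2\pi(o)/2$ excursions from $o$ precede $\tau_o(s)$, and each reaches $x$ with probability $1/(\pi(o)d_x^2)$. Therefore
$$\mathbb P_z(\sigma_x<\tau_o(s))\ge\max\big\{\mathbb P_z(\sigma_x<\sigma_o),\ 1-e^{-\pi(x)/(2\pi(o))}\big\}\ge p_z(x)/4.$$

Let $J$ be the number of states of $E''$ visited before $\tau_o(s)$. Start at a state $v$ that maximizes $\mathbb E_vJ$, so that $\mathbb E_vJ\ge\nu/8$. Restarting the local times at $\sigma_x$ can only postpone $\tau_o(s)$. Hence the strong Markov property gives
$$\mathbb E_vJ^2\le2\sum_{x,x'\in E''}\mathbb P_v(\sigma_x\le\sigma_{x'}<\tau_o(s))\le2(\mathbb E_vJ)^2.$$
By the Paley–Zygmund inequality, $J\ge n=\lceil\nu/16\rceil$ with probability at least 1/8. Lemma 7, applied to $E''$, fails with probability at most 1/16 because $n$ is large. When both events occur, (18) shows that some $x\in E''$ satisfies
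$$Z_{\tau_o(s)}(x)>6yd_x\ge5d_x+yd_x>(1+a_x)s.$$
So $s$ is early in this case too.

*Conversion to iterations.* The three cases provide an early $s$ with $s^2\ge c\Psi$. Since $M\ge\sigma_o$ and $H\le1+\max_z\mathbb E_z\sigma_o$, we have $\max_z\mathbb E_zM\ge H/2$.

The time $\tau_o(s)-\sigma_o$ has mean at least $s^2-H$, and its variance is at most $2Hs^2$ by (13). If $s^2\ge CH$ with $C$ large, Chebyshev's inequality gives $\tau_o(s)\ge s^2/2$ with probability at least $1-c_3/2$. Then $\max_z\mathbb E_zM\ge c_3s^2/4$. If $s^2<CH$, the bound $H/2$ suffices. Thus $\max_z\mathbb E_zM\ge c(H+\Psi)$, and Lemma 2 and part (a) complete the proof. ∎

## 5 APPLICATION TO THE CHOICE OF PARAMETERS

We first consider the temperature and the neighborhoods when evaluations are exact.

**Corollary 2** *Run Algorithm 1 with exact evaluations under Assumption 1. Let $n=|\mathcal S|$, suppose that $f$ has a unique minimizer $o$, and let $\Delta_1\le\dots\le\Delta_{n-1}$ be the gaps $f(x)-f(o)$, $x\ne o$. Write $\mathcal T=\max_z\mathbb E_zM$.*

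*(a) If $T\le\Delta_1/\log(2n)$, then $\mathcal T\asymp H$.*

*(b) If $T\ge\Delta_{n-1}$, then for every $R$,*
$$\mathcal T\ge c\,nT^2\max_k\frac{\log(k+1)}{\Delta_k^2}.$$
*The choice $R(x,y)=1/(n-1)$ for all $y\ne x$ attains this bound up to a universal factor.*

*(c) If all gaps equal $\Delta\le T$, then $\mathcal T\asymp(T/\Delta)^2\,t_{\rm cov}$. Here $t_{\rm cov}$ is the largest expected time for the chain with transition matrix $R$ to visit every state.*

**Proof.** In (a), $\pi(o)\ge2/3$. Since $g_x\le H$, we get $\rho\le CH$, and Corollary 1 and Theorem 1(b) apply.

In (b), $\pi(x)\asymp1/n$, $a_x\asymp(f(x)-f(o))/T$, and $p_z(x)\ge1/e$. By (5), balls of radius $c\sqrt n$ are singletons. Every $\mu$ gives mass at most $1/k$ to one of the $k$ states with the smallest gaps, which proves the lower bound. With uniform proposals, $H$ and all commute times are at most $Cn$. Giving mass at least $1/(k(k+1))$ to the state with the $k$th smallest gap then proves the upper bound.

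In (c), all the $a_x$ equal one number $a\asymp\Delta/T$, and the integrand in (2) is comparable to $1+\sqrt{\log(1/\mu(B(x,r)))}$. Moving half of the mass of $\mu$ to $o$ makes the integrand bounded for $r\ge d_x$. Also $\max_xd_x\asymp\operatorname{diam}\mathcal S\le C\gamma(\mathcal S)$. Hence $\Phi\asymp\gamma(\mathcal S)^2/a^2$ and $H\le C\Phi$. For $x\ne y$, the conductances $\pi(x)P(x,y)$ are comparable to $R(x,y)/n$, so the commute times of the two chains are comparable. Ding, Lee, and Peres (2012) proved that the cover time of a reversible chain is comparable to $\gamma_2(\mathcal S,d)^2$ for its own commute time metric, and (c) follows. ∎

Part (a) says that at low temperatures, identifying the solution by counting costs only a constant factor more than reaching it. Part (b) confirms, at high temperatures, the preference for large neighborhoods observed by Alrefaei and Andradóttir (1995). In that regime the largest neighborhood is optimal, up to a constant factor, on every instance.

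Our last example shows that the sample size can change the order of the convergence time, and that a reversible approximation would miss this.

**Example 3** Arrange $n$ states in a cycle, propose each adjacent state with probability 1/2, and take $T=1$. The observations at $o$ equal a constant $-b<0$. The other states repeat a pattern of three types. The first always returns 0, the second always returns 1, and the third returns 0 or 2 with equal probability.

With $K=1$, the products of the acceptance probabilities over one period in the two directions are in the ratio $2e^{-1}:(1+e^{-2})$. These differ, so the corresponding periodic chain on the integers is transient. Its expected number of visits to any state is at most a constant $g$. Moves into $o$ are always accepted, so $g_x\le g$ on the cycle. It follows that $1/\pi(o)\le H\le1+gn$ and $\pi(x)/\pi(o)\le ge^{-b}$.

Take $b=\log(4g)$. Then $o$ is both the minimizer and the most probable state, and $\rho\le4gH$. Corollary 1 gives $\max_z\mathbb E_zM\le Cn\log n$. With exact evaluations, the chain is reversible with all stationary probabilities and edge conductances of order $1/n$, so $\max_z\mathbb E_zM\ge H/2\ge cn^2$. Here one observation per evaluation needs far fewer iterations than perfect information.

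## 6 CONCLUSION

We have determined, up to universal constants, the expected convergence time of the most visited state from the worst starting point. The result covers every finite, irreducible, time-homogeneous chain with a unique most probable state and holding probabilities of at least 1/2. The upper bound and the exponential tail estimate hold without the last condition. Different temperatures, neighborhoods, and fixed sample sizes can therefore be compared, up to constant factors, through the single quantity $H+\Phi$.

The result has three limitations. It concerns convergence to the most probable state, which may fail to be optimal when the sample size is too small. It does not cover growing sample sizes, which make the chain time-inhomogeneous. Finally, the formula depends on the transition matrix, so turning it into a stopping rule would require estimating its ingredients during the search.
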